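# The Stability Margin of Minimum Trace Factor Analysis and Fitting Ellipsoids to Perturbed Random Points

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minimum trace factor analysis (MTFA) separates an $n\times n$ matrix into a diagonal part and a positive semidefinite part of corank $k$. When the column space of the latter is uniformly random, MTFA is now known to succeed up to $n\sim k^2/4$. Equivalently, this many Gaussian points in $\mathbb{R}^k$ lie on a common ellipsoid. We ask how far an adversary who has seen the instance must move it to destroy these properties.**

Every subspace of codimension $k<n$ is within $\sqrt{k/n}$, in the gap metric, of one on which MTFA fails. We prove a matching lower bound. If $n=o(k^2)$ then, with probability tending to one, MTFA recovers all subspaces within $(1-o(1))\sqrt{k/n}$ of a random subspace. In the same range, Gaussian points still lie on an ellipsoid after every perturbation of spectral norm at most $(1-o(1))\sqrt{k}$. Asymptotically, nothing is cheaper than moving one point to the origin.

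If $n/k^2\to\alpha\in(0,1/4)$, we show that both margins keep the same order, and we construct a perturbation showing that the constant falls to at most $1-\sqrt{\alpha/\pi}$.

## I. Introduction

A recovery theorem for random instances shows that the bad instances have small measure. In high dimensions such a set can still pass very close to a typical point. The theorem then says little about an instance that is only approximately random. A standard measure of what is missing is the distance to the nearest bad instance, as in Renegar's theory of conditioning [1]. We study this distance for the two random problems posed by Saunderson, Parrilo and Willsky [2].

### A. Minimum trace factor analysis

Given a symmetric matrix $X$, MTFA minimizes $\operatorname{tr}L$ over decompositions $X=D+L$ with $D$ diagonal and $L\succeq0$. A subspace $\mathcal U\subset\mathbb R^n$ is *recoverable* if $(D,L)$ is the unique optimum for input $D+L$ whenever $D$ is diagonal and $L\succeq0$ has column space $\mathcal U$.

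The *gap* between subspaces of equal dimension is the spectral norm $\|\Pi_{\mathcal U}-\Pi_{\mathcal U'}\|$ of the difference of their orthogonal projectors. It is the sine of their largest principal angle. Define the *margin*
$$\operatorname{mar}(\mathcal U)=\inf\{\|\Pi_{\mathcal U}-\Pi_{\mathcal U'}\|:\ \dim\mathcal U'=\dim\mathcal U,\ \mathcal U'\text{ is not recoverable}\}.$$

*Problem 1:* How large can the margin of a codimension $k$ subspace of $\mathbb R^n$ be? How close to this value is the margin of a uniformly random one?

Throughout, $k\to\infty$, $n$ depends on $k$, and "w.h.p." means with probability tending to one.

### B. Geometric interpretation

The rows $v_1,\dots,v_n$ of $V\in\mathbb R^{n\times k}$ *lie on an ellipsoid* if some $Y\succeq0$ has $v_i^TYv_i=1$ for all $i$. Define
$$\operatorname{rad}(V)=\inf\{\|\Delta\|:\ \text{the rows of }V+\Delta\text{ lie on no ellipsoid}\}.$$

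*Problem 2:* What is $\operatorname{rad}(V)$ when $V$ has independent standard Gaussian entries?

Moving one point to the origin costs about $\sqrt k$. A budget of $0.99\sqrt k$ still allows a great deal. It can shrink any $o(k)$ nearly orthogonal points to a few percent of their length, or move all the points in a coordinated way.

### C. What is known

Work so far concerns the unperturbed problem. The paper [2] fits an ellipsoid to about $k^{6/5}$ Gaussian points and conjectures a threshold at $k^2/4$. The bound was raised to $k^2/\operatorname{polylog}k$ in [3], [4] and to $ck^2$ in [5]–[7]. Bandeira and Maillard [8] obtained the constant $1/4$ for approximate fitting. The conjecture itself was proved in [9]–[11].

Two earlier results bear on the margin. The coherence condition of [12] holds on an open set of subspaces, but only when $k>n/2$. The closest result we know is an interpolation theorem of Koehler and Sohn [11], quoted in Section V. They do not consider perturbed points, but their theorem and the short argument of Section V-C give $\operatorname{rad}(V)\ge c\sqrt k/(\log k)^4$ below the threshold.

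### D. Our results

*Theorem 1:* Every subspace of $\mathbb R^n$ of codimension $1\le k<n$ has margin at most $\sqrt{k/n}$. If $k<n=o(k^2)$ and $\mathcal U$ is uniformly distributed on these subspaces, then
$$\sqrt{n/k}\;\operatorname{mar}(\mathcal U)\to1\quad\text{in probability.}$$

*Theorem 2:* If $1\le n=o(k^2)$ and $V$ is standard Gaussian, then $\operatorname{rad}(V)/\sqrt k\to1$ in probability.

In this range, then, a random subspace is asymptotically as stable as the best subspace one could design. For example, a random signal subspace of dimension $o(n)$ stays recoverable w.h.p. under every rotation whose principal angles are at most $89^\circ$.

When $n$ is proportional to $k^2$, the order of the margin survives but the constant does not.

*Theorem 3:* Let $n/k^2\to\alpha\in(0,1/4)$. There is $c_\alpha>0$ such that, for every $\epsilon>0$, w.h.p. both $\sqrt{n/k}\operatorname{mar}(\mathcal U)$ and $\operatorname{rad}(V)/\sqrt k$ lie in
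$$\big[\,c_\alpha,\ 1-\sqrt{\alpha/\pi}+\epsilon\,\big].$$
Here $\mathcal U$ is uniformly distributed and $V$ is standard Gaussian.

Thus the hypothesis $n=o(k^2)$ in Theorems 1 and 2 cannot be weakened. Those two theorems do not use the resolution of the conjecture. The lower bound in Theorem 3 uses results from [9] and [11].

### E. Outline

Section II relates the two problems. Section III constructs the perturbations that give our upper bounds. Section IV proves Theorems 1 and 2, and Section V completes the proof of Theorem 3.

## II. Relating the two margins

### A. Notation

We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|\cdot\|_{(j)}$ for the sum of the $j$ largest singular values. Positive constants $c,C$ may change from line to line. Standard facts about nets and Gaussian matrices are in [13].

For a matrix $A$ with rows $a_i$, put $M_A(y)=\sum_iy_ia_ia_i^T$. We often use
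$$\|M_A(y)-M_{A'}(y)\|_*\le\sum_i|y_i|\,(\|a_i\|_2+\|a_i'\|_2)\,\|a_i-a_i'\|_2.\tag{1}$$

### B. MTFA and ellipsoid fitting

Let the columns of $V$ be a basis of $\mathcal U^\perp$, with $k<n$. By [12, Proposition 3.1], $\mathcal U$ is recoverable if and only if the rows of $V$ lie on an ellipsoid.

*Proposition 1:* $\sigma_{\min}(V)\operatorname{mar}(\mathcal U)\le\operatorname{rad}(V)\le\|V\|\operatorname{mar}(\mathcal U)$.

*Proof:* Taking orthogonal complements preserves gaps. If $\|\Delta\|<\sigma_{\min}(V)\operatorname{mar}(\mathcal U)$, then $V+\Delta$ has rank $k$. Every unit vector of $\mathcal U^\perp$ is within $\|\Delta\|/\sigma_{\min}(V)$ of its column space, which proves the first inequality.

Conversely, let $\mathcal W^\perp$ be unrecoverable and at gap $g<1$ from $\mathcal U$. Then $\Pi_{\mathcal W}V$ is a basis of $\mathcal W$ within $g\|V\|$ of $V$. If $g=1$, take $\Delta=-V$. ∎

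### C. Certificates of failure

*Proposition 2:* If the $n\ge2$ rows $w_i$ of $W$ lie on no ellipsoid, then there is $y\ne0$ with $\mathbf 1^Ty=0$ and $M_W(y)\succeq0$.

*Proof:* Separate $\mathbf 1$ from the convex cone $\{(w_i^TYw_i)_i:Y\succeq0\}$. This gives $y\neq0$ with $M_W(y)\succeq0$ and $\mathbf 1^Ty\le0$. Increase either $y_1$ or $y_2$ until the sum is zero. At least one of the two resulting vectors is nonzero. ∎

## III. Constructing perturbations

### A. Moving one point

No ellipsoid contains the origin, so $\operatorname{rad}(V)\le\min_i\|v_i\|_2$. For Gaussian $V$ this gives the upper bound in Theorem 2. If $V$ has orthonormal columns, some row has norm at most $\sqrt{k/n}$. Proposition 1 then gives the first assertion of Theorem 1.

### B. Moving every point

The next construction slightly lengthens the long points and shortens the short ones. It is suggested by the dependence of the fitting threshold on the variance of the norms [14], [11].

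*Proposition 3:* Let $k=o(n)$, $n/k^2\to\alpha\in[0,1/4)$ and $\delta>1-\sqrt{\alpha/\pi}$. For Gaussian $V$, w.h.p. $\operatorname{rad}(V)\le(\delta+o(1))\sqrt k$.

*Proof:* Deleting a row cannot decrease $\operatorname{rad}$, so assume $n$ is even. Put $\epsilon=\sqrt{k/n}$ and $\xi_i=\|v_i\|_2^2/k$. Let $s_i=1$ for the $n/2$ largest $\xi_i$, and $s_i=-1$ otherwise. The points $w_i=(1+\delta\epsilon s_i)v_i$ satisfy
$$\|W-V\|=\delta\epsilon\|V\|=(\delta+o(1))\sqrt k.$$

Let $\tilde\xi_i$ be independent copies of the $\xi_i$. The vectors $\tilde v_i=(\tilde\xi_i/\xi_i)^{1/2}v_i$ are independent standard Gaussians, independent of $s$. Taking sums and differences of rows with opposite signs shows that $M_{\tilde V}(s)$ is distributed as $A^TB+B^TA$, for independent standard Gaussian $\frac n2\times k$ matrices $A,B$.

We can write $A^TB=(A^TA)^{1/2}\Gamma$ with $\Gamma$ standard Gaussian of size $k\times k$. W.h.p. $\|\Gamma+\Gamma^T\|\le(2+o(1))\sqrt{2k}$ and $\|2A^TA/n-I\|=o(1)$. Hence $\|M_{\tilde V}(s)\|\le(2+o(1))\epsilon n$.

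For fixed $\eta>0$, set
$$y_i=\frac{(s_i+(2+\eta)\epsilon)\,\tilde\xi_i}{(1+\delta\epsilon s_i)^2\,\xi_i}.$$
Then w.h.p. $M_W(y)=M_{\tilde V}(s)+(2+\eta)\epsilon\tilde V^T\tilde V\succ0$. Up to an error of expected size $O(\epsilon^2)$,
$$y_i=s_i+(2+\eta-2\delta)\epsilon+s_i(\tilde\xi_i-1)-s_i(\xi_i-1).$$
The first term sums to zero, and the third has average $o(\epsilon)$ in probability. The average of $s_i(\xi_i-1)$ is the mean absolute deviation of the $\xi_i$ from their median. By the central limit theorem and the law of large numbers, it is $(2+o(1))/\sqrt{\pi k}$. Therefore
$$\mathbf 1^Ty/n=\epsilon\big(2+\eta-2\delta-2\sqrt{\alpha/\pi}+o(1)\big)<0$$
for small $\eta$. An ellipsoid $Y$ through the $w_i$ would give $\mathbf 1^Ty=\operatorname{tr}(YM_W(y))\ge0$, so none exists. ∎

At $\alpha=0$ the two constructions have the same cost. A matching lower bound must therefore be tight both for concentrated certificates $y$ and for evenly spread ones.

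## IV. Analysis for $n=o(k^2)$

In this section $k<n=o(k^2)$ and $U=\sqrt{n/k}\,Q$, where $Q$ is a uniformly random $n\times k$ matrix with orthonormal columns. Up to scale, this is the isotropic position used in [2]. We show that $\operatorname{rad}(U)\ge\delta$ w.h.p. for every fixed $\delta\in(0,1)$.

### A. A deterministic condition

We first eliminate the perturbation, using a multiplier $t$ as in the S-procedure.

*Proposition 4:* Suppose $\|W-U\|\le\delta$ and $M_W(y)\succeq0$. Let $t>0$ satisfy $ty_i\ne1$ for all $i$, and put
$$b_i=\frac{ty_i}{1-ty_i}.\tag{2}$$
Then $M_U(b)$ has at most $\#\{i:b_i<-1\}$ eigenvalues below $-\delta^2$.

*Proof:* For real $p$ and $w$,
$$b_ip^2=ty_iw^2-(w-p)^2+\frac{((1-ty_i)w-p)^2}{1-ty_i}.$$
Take $p=u_i^Tz$ and $w=w_i^Tz$. The last term can be negative only if $ty_i>1$, that is, if $b_i<-1$. For each such $i$, one linear condition on $z$ makes it vanish. On the resulting subspace, summing over $i$ gives $z^TM_U(b)z\ge-\delta^2\|z\|_2^2$. ∎

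As motivation, consider a well spread $y$ with $\mathbf 1^Ty=0$ and $\|y\|_2^2=k$. One expects the spectrum of $M_U(b)$ to be a semicircle with lower edge $t^2-2t$, and the minimum of this over $t$ is $-1$. We must reach the same constant for every $y$, including those that depend on $U$.

### B. Estimates that are uniform in the certificate

Let $\Omega$ be the set of matrices whose rows have norm at most $2$. A function $F$ that is $L$-Lipschitz on $\Omega$ in Frobenius norm has an $L$-Lipschitz extension to all matrices. If $\bar F$ is a median of the extension, concentration on $SO(n)$ [15, Chapter 5] gives
$$\Pr[U\in\Omega,\ |F(U)-\bar F|>\tau]\le Ce^{-ck\tau^2/L^2}.\tag{3}$$
Concentration of the row norms gives $\Pr[U\notin\Omega]\le Cne^{-ck}$. Both facts also hold for $V/\sqrt k$ with $V$ Gaussian.

*Lemma 1 (Typical matrices):* There are sets $\mathcal E_k\subset\Omega$ containing $U$ w.h.p. whose members have the following properties.

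(i) For all $b\in\mathbb R^n$ and $j\le k$,
$$\|M_U(b)\|_{(j)}\le C\big(\sqrt j+\sqrt{n/k}\big)\|b\|_2+j\,|\mathbf 1^Tb|/k.$$

(ii) For every $h$ with $j\le k$ nonzero entries, there are orthonormal vectors $q_i$, indexed by its support, with
$$\sum_i|h_i|\,\|u_i-q_i\|_2\le C\sqrt{(j+\log n)/k}\;\|h\|_1.$$

(iii) Take deterministic sequences $U\in\mathcal E_k$ and $b$ with $\|b\|_2^2+|\mathbf 1^Tb|=O(k)$. Suppose the eigenvalue distribution of $M_U(b)$ converges weakly to a probability measure $\mu$ along a subsequence. Then along that subsequence the same convergence holds in probability when $U$ is replaced by a fresh random copy.

*Proof:* (i) Since $M_U(\mathbf 1)=(n/k)I$, it suffices to treat unit vectors $b\perp\mathbf 1$. For these,
$$\mathbb E\|M_U(b)\|_F^2=\mathbb E\|u_1\|_2^4-\mathbb E(u_1^Tu_2)^2\le3.$$
So $F(U)=\|M_U(b)\|_{(j)}$ has $\bar F\le C\sqrt j$, and by (1) it is $4$-Lipschitz on $\Omega$. Apply (3) with $\tau=C\sqrt{n/k}$. Take a union bound over $j$ and over a $1/2$-net of size $5^n$.

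(ii) Fix an ordered list of $j$ rows, forming a matrix $U_0$. Let $E$ be its Gram–Schmidt orthonormalization. Let $\Gamma$ be a $j\times n$ Gaussian matrix, and let $\Gamma_0$ consist of its first $k$ columns. Let $S$ and $S_0$ be the lower triangular Cholesky factors of $\Gamma\Gamma^T$ and $\Gamma_0\Gamma_0^T$.

We may realize $U_0=\sqrt{n/k}\,S^{-1}\Gamma_0$, and then $\Gamma_0=S_0E$. Consequently
$$U_0-E=(I-S/\sqrt n)U_0+(S_0/\sqrt k-I)E.$$
Since $\|U_0\|\le\sqrt{n/k}$,
$$\sqrt k\,\|U_0-E\|_F\le\|S-\sqrt nI\|_F+\|S_0-\sqrt kI\|_F.$$
By Bartlett's decomposition, each term on the right is distributed as a $1$-Lipschitz function of independent Gaussians with mean $O(j)$. A union bound over $j$ and the at most $n^j$ lists shows that w.h.p. every list satisfies $\|U_0-E\|_F^2\le Cj(j+\log n)/k$.

Now order the support of $h$ by decreasing $|h_i|$. By Cauchy–Schwarz, the first $l$ of the errors $\|u_i-q_i\|_2$ sum to at most $Cl\sqrt{(j+\log n)/k}$, for each $l\le j$. Summation by parts proves (ii).

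(iii) Fix a $1$-Lipschitz function $f$ and constants $L,\eta>0$. Consider $F_b(U)=k^{-1}\operatorname{tr}f(M_U(b))$ for $\|b\|_2^2+|\mathbf 1^Tb|\le Lk$. We have $|\operatorname{tr}f(M)-\operatorname{tr}f(M')|\le\|M-M'\|_*$. So by (1) and (3), a deviation of size $\eta$ on $\Omega$ has probability at most $Ce^{-c\eta^2k^2/L}$.

A net of size $e^{O(n)}$ approximates every such $b$ to within $\eta\sqrt k$, and its sum to within $\eta k$. By (i) with $j=k$, passing to the net changes $F_b$ by at most $C\eta$. Since $n=o(k^2)$, we obtain a set of probability tending to one on which each $F_b$ varies by at most $C\eta$. Finally, diagonalize over $L$, $1/\eta$ and a countable family of $f$ with dense span in $C_0(\mathbb R)$. ∎

### C. The limiting spectrum

Suppose that $k/n\to\kappa\in[0,1]$. Let $b$ be deterministic, with $\|b\|_\infty=O(1)$ and $\mathbf 1^Tb/k\to\beta$. Suppose that the measures with mass $b_i^2/k$ at each $b_i$ converge weakly to a finite measure $\nu$. For nonreal $\omega$, define
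$$\Psi(\omega)=\lim\frac1k\sum_i\frac{b_i}{\omega-b_i}=\frac\beta\omega+\int\frac{d\nu(b)}{\omega(\omega-b)},\qquad H(\omega)=\omega\,\frac{1+\Psi(\omega)}{1+\kappa\Psi(\omega)}.$$
The integral extends $\Psi$ to real $\omega\notin\operatorname{supp}\nu\cup\{0\}$.

Suppose also that the eigenvalue distribution of $M_U(b)$ converges in probability to $\mu$. Put
$$G(z)=\int\frac{d\mu(\lambda)}{z-\lambda},\qquad \omega(z)=\kappa z+\frac{1-\kappa}{G(z)}.$$
The function $\omega$ maps the upper half-plane $\mathbb C^+$ to itself.

The next two lemmas adapt classical tools: subordination for free convolution powers [16], and the analysis of spectral gaps in [17], [18]. We prove them in a form that covers all $\kappa$ at once.

*Lemma 2 (Fixed point equations):* For $z\in\mathbb C^+$ and $\omega=\omega(z)$,
$$zG(z)=1+\Psi(\omega),\qquad\omega G(z)=1+\kappa\Psi(\omega),\qquad z=H(\omega).\tag{4}$$

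*Proof:* The first equation implies the other two. If $\kappa=1$, interlacing shows that $\mu$ is the limiting empirical law of the $b_i$, and the first equation follows.

Let $\kappa<1$, and realize $Q=V(V^TV)^{-1/2}$ with $V$ Gaussian. Put $d_i=kz/n-b_i$, $Z=M_V(d)$ and
$$P=VZ^{-1}V^T=U(z-M_U(b))^{-1}U^T.$$
With $G_k=k^{-1}\operatorname{tr}(z-M_U(b))^{-1}$, we have
$$\sum_iP_{ii}=nG_k,\qquad\sum_id_iP_{ii}=k,\qquad\sum_ib_iP_{ii}=k(zG_k-1).$$

Let $Z_i=Z-d_iv_iv_i^T$, $a_i=v_i^TZ_i^{-1}v_i$ and $a=\operatorname{tr}Z^{-1}$. W.h.p. all $\|v_i\|_2^2\le2k$, and $V$ has least singular value at least $c\sqrt n$ after any one row is deleted. Then $Z$ and the $Z_i$ have imaginary parts at least $ckI$. So their inverses have norm $O(1/k)$, and $P_{ii}=O(1)$.

The matrix $Z^{-1}-Z_i^{-1}$ has rank at most one, so its trace is $O(1/k)$. Given such a $Z_i$, the variable $a_i$ has mean $\operatorname{tr}Z_i^{-1}$ and variance $O(1/k)$. Hence $\sum_i|a_i-a|^2=O(n/k)$ in probability.

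The Sherman–Morrison formula gives $P_{ii}(1+d_ia_i)=a_i$, so
$$P_{ii}(1+d_ia)=a+O(|a_i-a|).$$
Summing over $i$ shows that $a\to G(z)/(1-\kappa)$. Thus $\omega_k:=kz/n+1/a$ tends to $\omega$, and $P_{ii}=(\omega_k-b_i)^{-1}+O(|a_i-a|)$. Multiply by $b_i/k$ and sum. The total error is $O(\|b\|_2\sqrt{n/k}/k)=O(\sqrt n/k)$, which tends to zero. ∎

*Lemma 3 (Mass to the left of a gap):* Let $\omega_1<0$ lie outside $\operatorname{supp}\nu$, with $1+\kappa\Psi(\omega_1)>0$ and $H'(\omega_1)>0$. Then $x_1=H(\omega_1)$ lies outside $\operatorname{supp}\mu$. Moreover $\omega(x_1)=\omega_1$, $G(x_1)<0$, and
$$\mu((-\infty,x_1))=\int_{b<\omega_1}b^{-2}\,d\nu(b).$$

*Proof:* Write $H(\omega)=\omega+(1-\kappa)\Phi(\omega)$, where $\Phi=\omega\Psi/(1+\kappa\Psi)$. We claim that $\operatorname{Im}\Phi\le0$ on $\mathbb C^+$. For $\kappa=0$ this follows from the formula for $\Psi$. For $\kappa>0$, the function $g=(1+\kappa\Psi)/\omega$ is the Cauchy transform of the limiting empirical law of the $b_i$, and $\Phi=(\omega-1/g)/\kappa$. The claim follows from $\operatorname{Im}(1/g)\ge\operatorname{Im}\omega$.

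By the Schwarz lemma, the map $\omega\mapsto z-(1-\kappa)\Phi(\omega)$ has at most one fixed point in $\mathbb C^+$. So $\omega(z)$ is the only solution of $H(\omega)=z$ there.

Since $H'(\omega_1)>0$, the local inverse of $H$ at $x_1$ preserves the upper half-plane. It therefore agrees with $\omega(z)$. By (4), $G$ extends analytically across the real axis near $x_1$, with real negative values. In particular $x_1\notin\operatorname{supp}\mu$. The same argument applies at all real points of large modulus, where $H(\omega)=\omega+O(1)$ and $H'>0$.

Take a positively oriented circle crossing the real axis at $x_1$ and at a very negative point. Extend $\omega(z)$ to it by reflection. Its image under $\omega$ winds once around $\operatorname{supp}\nu\cap(-\infty,\omega_1)$, and does not wind around any real point to the right of $\omega_1$. Differentiating (4) gives
$$G\,dz=(1+\Psi)\frac{d\omega}\omega+(1-\kappa)\frac{d\Psi}{1+\kappa\Psi}.$$

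The last term integrates to zero around the circle. For $\kappa=0$ it is exact. For $\kappa>0$ its integral is proportional to the winding number of $1+\kappa\Psi=\omega G$ about zero, and both $\omega$ and $G$ avoid $[0,\infty)$ on the circle. Taking residues in the first term gives the formula. ∎

### D. Proof of Theorems 1 and 2

Suppose that $\Pr[\operatorname{rad}(U)<\delta]$ does not tend to zero. By Proposition 2, along a subsequence there are deterministic $U\in\mathcal E_k$, $W$ and $y\ne0$ with
$$\|W-U\|\le\delta,\qquad\mathbf 1^Ty=0,\qquad M_W(y)\succeq0.$$
Scale $y$ so that $\sum_iy_i^2/(1+|y_i|)=k$. Let $\rho_k$ be the probability measure with mass $y_i^2/(k(1+|y_i|))$ at each $y_i$. We pass to further subsequences freely. Assume that $k/n\to\kappa$ and that $\rho_k\to\rho$ on $[-\infty,\infty]$.

*1) Very negative entries are negligible:* We show that $\rho(\{-\infty\})=0$. Splitting a certificate into large and small entries is also central to [9], [11].

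Fix $L\ge2$ and write $y=h+\ell$, where $h$ contains the entries of modulus greater than $L$. Then $\|h\|_1\le2k$ and $|\mathbf 1^T\ell|\le2k$, and $h$ has $j\le2k/L$ nonzero entries. Moreover
$$\limsup\frac{j\|\ell\|_2^2}{k^2}\le e(L):=\frac2L\int_{[-L,L]}(1+|y|)\,d\rho.$$
By dominated convergence, $e(L)\to0$ as $L\to\infty$.

Take $q_i$ from Lemma 1(ii). Let $W'$ have rows $q_i+w_i-u_i$, for $i$ in the support of $h$. Its $j$ singular values are at least $1-\delta$. Let $\Pi$ project onto the negative eigenspace of $M_{W'}(h)$, so that $\operatorname{rank}\Pi\le j$. Ostrowski's theorem on congruences [19, Theorem 4.5.9] gives
$$\operatorname{tr}\Pi M_{W'}(h)\le-(1-\delta)^2\sum_{y_i<-L}|y_i|\le-(1-\delta)^2k\,\rho_k([-\infty,-L)).$$
By (1), replacing $W'$ by $W$ costs at most $(CL^{-1/2}+o(1))k$.

For the small entries, apply (1) to $W\Pi$ and $U\Pi$, noting that $\|(W-U)\Pi\|_F\le\sqrt j$. With Lemma 1(i), this gives
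$$\operatorname{tr}\Pi M_W(\ell)\le C\big(\sqrt j+\sqrt{n/k}\big)\|\ell\|_2+2j.$$
Since $\operatorname{tr}\Pi M_W(y)\ge0$, we conclude that
$$(1-\delta)^2\rho(\{-\infty\})\le C\big(L^{-1/2}+e(L)^{1/2}\big).$$
Now let $L\to\infty$.

*2) Rounding the certificate:* Put $s_1=5/\kappa$ if $\kappa>0$, and $s_1=1$ if $\kappa=0$. Choose $T\ge4$ and then $\eta\in(0,1/8]$ with
$$\frac T{T+s_1}\ge\sqrt\delta,\qquad1-2\eta(T+1)\ge\sqrt\delta.$$
Increasing entries of $y$ preserves $M_W(y)\succeq0$. We do so twice, each time adding at most $\eta k$ to the sum.

First we truncate the negative entries. If $\rho((-\infty,0))=0$, set $R=0$ and change nothing. Otherwise choose $R>0$ with
$$\rho((-\infty,-R))>0,\qquad\int_{y<-R}(|y|-R)\frac{1+|y|}{y^2}\,d\rho<\eta,$$
and replace $y_i$ by $\max(y_i,-R)$. By Step 1, both conditions hold as $R$ increases towards $-\inf\operatorname{supp}\rho$. At least $ck$ entries now equal $-R$.

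If $\kappa>0$, we can and do take $R\ge\kappa/5$. Indeed, the original negative entries have total modulus $\|y\|_1/2\ge k/2$. Those in $(-\kappa/4,0)$ contribute at most $(1/4+o(1))k$. Hence $\rho((-\infty,-\kappa/4])>0$.

Second, round the positive entries up to a fixed locally finite subset $\mathcal G$ of $(0,\infty)$. Take $\mathcal G$ fine enough that any $y>0$ moves by at most $\eta y^2/(1+y)$.

From now on, $y$ and $\rho$ denote the modified vector and its limiting measure. This measure is supported on $[-R,\infty]$. Its mass is at least $1/2$, because $y^2/(1+|y|)$ is $1$-Lipschitz. Also $\mathbf 1^Ty/k\to\gamma\in[0,2\eta]$.

*3) Choosing the multiplier:* For nonreal $s$,
$$\psi(s):=\lim\frac1k\sum_i\frac{y_i}{1-sy_i}=\gamma+\int\frac{s(1+|y|)}{1-sy}\,d\rho(y).$$
The integral extends $\psi$ to the interval $\mathcal S=(-1/R,0)$, where $1/0=\infty$. On this interval,
$$\psi(s)\le2\eta-\tfrac12\min(|s|,1).\tag{5}$$
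For $0<t\le T$ and $s\in\mathcal S$, put
$$p=-(t-s)\psi(s),\qquad f_t(s)=\frac t{t-s}\cdot\frac{1+p}{1+\kappa p},\qquad\varphi(t)=\inf_{s\in\mathcal S}f_t(s).$$
By (5), $p\ge-2\eta(T+1)$. Therefore
$$\min\Big\{1+p,\ 1+\kappa p,\ \frac{1+p}{1+\kappa p}\Big\}\ge\sqrt\delta.\tag{6}$$

The function $\varphi$ has three properties.

- It is continuous. Indeed $\partial_tp=p/(t-s)$, so (6) gives $|\partial_t\log f_t(s)|\le C/t$ uniformly in $s$.
- It tends to $0$ as $t\to0$, because $f_t(s)$ does for each fixed $s$.
- It satisfies $\varphi(T)\ge\delta$. If $|s|\le s_1$, then $f_T(s)\ge\delta$ by (6). If $|s|>s_1$, then $\kappa=0$ and $\psi(s)\le-1/4$, so $f_T(s)\ge T/4\ge1$.

Uncountably many $t$ therefore satisfy
$$\delta^2<\varphi(t)<\delta.\tag{7}$$
Fix one with $1/t\notin\mathcal G$.

*4) Counting eigenvalues:* Define $b$ by (2). Our choice of $t$ ensures that $|1-ty_i|\ge c(1+|y_i|)$. Thus
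$$|b_i|\le C\min(|y_i|,1),\qquad|b_i-ty_i|\le Cy_i^2/(1+|y_i|).$$
It follows that $\|b\|_\infty=O(1)$ and $\|b\|_2^2+|\mathbf 1^Tb|=O(k)$.

By Lemma 1(i), the eigenvalue distributions of $M_U(b)$ are tight. Pass to a subsequence on which $\mu$, $\nu$ and $\beta$ exist. By Lemma 1(iii), Lemmas 2 and 3 apply to $\mu$. Proposition 4 gives
$$\mu((-\infty,-\delta^2))\le\theta:=\int_{b\le-1}b^{-2}\,d\nu(b).\tag{8}$$

The substitution $\omega=-t/(t-s)$ maps $\mathcal S$ onto $J=(-1,\omega_*)$, where $\omega_*=-tR/(1+tR)$. We have $b_i\in J$ exactly when $y_i<-R$, so $\nu(J)=0$. If $R>0$, then $\nu$ has an atom at $\omega_*$. The identity
$$\frac{b_i}{\omega-b_i}=-(t-s)\frac{y_i}{1-sy_i}$$
shows that $\Psi(\omega)=p$ and $H(\omega)=-f_t(s)$. By (6) and (7),
$$\limsup_{\omega\downarrow-1}H(\omega)\le-\sqrt\delta<\sup_JH=-\varphi(t)<-\delta^2.$$
So $H'(\omega_1)>0$ for some $\omega_1\in J$. By Lemma 3, $\mu$ already has mass $\theta$ to the left of $x_1=H(\omega_1)$. By (8), it has no mass in $[x_1,-\delta^2)$.

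On this interval $G$ is therefore analytic, negative and decreasing, and $\omega(x)$ increases from $\omega_1$. As long as $\omega(x)\in J$, the equations (4) hold by continuity, and they give $x\le-\varphi(t)$. Hence $\omega(x)$ must reach $\omega_*$ at some $x\le-\varphi(t)<-\delta^2$, where $G$ is finite.

This is impossible. If $R>0$, the atom of $\nu$ forces $\Psi(\omega)\to+\infty$ as $\omega\uparrow\omega_*$, contradicting $xG=1+\Psi$. If $R=0$, then $\omega_*=0$, contradicting $\omega G=1+\kappa\Psi\ge\sqrt\delta$.

*5) Conclusion:* We have shown that $\operatorname{rad}(U)\ge\delta$ w.h.p. By Proposition 1, $\operatorname{rad}(U)=\sqrt{n/k}\operatorname{mar}(\mathcal U)$, which proves Theorem 1.

For Theorem 2, append Gaussian rows if necessary so that $n\ge k^{3/2}$. This cannot increase $\operatorname{rad}(V)$. Now $\sigma_{\min}(V)=(1-o(1))\sqrt n$ w.h.p., so Proposition 1 and Theorem 1 give the lower bound. ∎

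## V. Analysis up to the threshold

In this section $n/k^2\to\alpha\in(0,1/4)$ and $U=V/\sqrt k$ with $V$ Gaussian. Constants may depend on $\alpha$.

### A. Two known results

In our normalization, the following hold w.h.p.

- **Well-conditioned fit** [9, Theorem 1.3]. There is $Y$ with $u_i^TYu_i=1$ for all $i$ and $cI\preceq Y\preceq CI$.
- **Interpolation** [11, Theorem 1.9]. For every $x\in\mathbb R^n$ there is a symmetric $Z$ such that $u_i^TZu_i-x_i$ does not depend on $i$, and
$$\|Z\|\le C\big(\|x\|_2/\sqrt k+(\log k)^4\|x\|_\infty\big).$$

The second result is stated in [11] for vectors in the range of the centered measurement map. Here the $u_iu_i^T$ are almost surely linearly independent, so that range is $\mathbf 1^\perp$. Centering $x$ at most doubles $\|x\|_\infty$. For $y\perp\mathbf 1$ we obtain
$$x^Ty\le C\big(\|x\|_2/\sqrt k+(\log k)^4\|x\|_\infty\big)\|M_U(y)\|_*.\tag{9}$$

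### B. Removing the logarithm

Define the norm
$$K(y)=\max\{x^Ty:\|x\|_\infty\le1,\ \|x\|_2\le\sqrt k\}.$$
It satisfies $\|y\|_2\le K(y)\le\min(\|y\|_1,\sqrt k\|y\|_2)$.

*Proposition 5:* W.h.p. $\|M_U(y)\|_*\ge cK(y)$ for all $y\perp\mathbf 1$.

*Proof:* Split the columns of $U$ into halves $A$ and $B$, with rows $a_i$ and $b_i$. Let $X(y)=\sum_iy_ia_ib_i^T$ and $N(y)=\|X(y)\|_*$. Since $X(y)$ is a block of $M_U(y)$, we have $N(y)\le\|M_U(y)\|_*$. Since $\mathbb E\|X(y)\|_F^2\le\|y\|_2^2$ and $n\le k^2$, the net argument of Lemma 1(i) shows that w.h.p.
$$N(y)\le C\sqrt k\,\|y\|_2\quad\text{for all }y.\tag{10}$$

*1) A fixed vector:* Let $x$ attain $K(y)$, so that $x_iy_i\ge0$. Bernstein's inequality and a net give $\|X(x)\|\le C$ w.h.p. Consider
$$\langle X(x),X(y)\rangle=\sum_{i,j}x_iy_j(a_i^Ta_j)(b_i^Tb_j).$$
The diagonal terms sum to at least $K(y)/5$ w.h.p. The other terms have mean zero and total variance at most $2\|x\|_2^2\|y\|_2^2/k^2\le2K(y)^2/k$. Hence $N(y)\ge cK(y)$ with probability $1-o(1)$, where the $o(1)$ does not depend on $y$.

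*2) All sparse vectors:* Put $m=\lfloor k^{11/10}\rfloor$ and $j=\lfloor k^{1/5}\rfloor$. W.h.p. every set of at most $j$ rows of $A$, and of $B$, has least singular value at least $1/2$. This follows from Gershgorin's theorem, because distinct rows have inner products $O(\sqrt{\log k/k})$.

Fix $y$ with $K(y)=1$ and at most $m$ nonzero entries. Let $y'$ contain its $j$ entries of largest modulus, and let $y''=y-y'$. Then $\|y''\|_\infty\le1/j$. Also $\|y''\|_2\le j^{-1/2}$, since otherwise $x=\sqrt j\,y''/\|y''\|_2$ would give $K(y)>1$.

Condition on the rows in the support of $y'$, assuming that they have norm at most $2$ and satisfy the singular value bound. Then $N(y')\ge\|y'\|_1/4$. The matrix $X(y'')$ is independent of these rows and symmetrically distributed. Moreover
$$\max_\pm N(y'\pm y'')\ge\max\{N(y'),N(y'')\}.$$
By Step 1, $N(y)\ge c_1$ with conditional probability at least $1/3$, for a constant $c_1>0$.

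As a function of the remaining rows, $N(y)$ is $Cj^{-1/2}$-Lipschitz on $\Omega$. By (3), the conditional probability that $U\in\Omega$ and $N(y)<c_1/2$ is at most $Ce^{-ckj}$.

The vectors under consideration have an $n^{-2}$-net in the norm $K$ of size $e^{O(m\log k)}=e^{o(kj)}$. On $\Omega$ we have $N\le4nK$. A union bound now shows that w.h.p.
$$N(y)\ge c_2K(y)\quad\text{for all }y\text{ with at most }m\text{ nonzero entries}.\tag{11}$$

*3) All vectors orthogonal to $\mathbf 1$:* Let $y\perp\mathbf 1$ and $K(y)=1$. Obtain $\ell$ by setting the $m$ entries of largest modulus to zero. Testing $K$ on those $m$ entries gives $\|\ell\|_\infty\le(mk)^{-1/2}$. Put $\tau=\sqrt k\|\ell\|_2$. By (10) and (11),
$$N(y)\ge c_2(1-\tau)-C\tau.$$
This suffices when $\tau$ is below a small constant. Otherwise $x=k\ell/\tau$ satisfies $\|x\|_2=\sqrt k$, $\|x\|_\infty=O(k^{-1/20})$ and $x^Ty=\tau$. Then (9) gives $\|M_U(y)\|_*\ge c$. ∎

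### C. Proof of Theorem 3

Assume that $U\in\Omega$ and that the well-conditioned fit and the conclusion of Proposition 5 hold. Suppose that $\|W-U\|\le\delta\le1$ and that the rows of $W$ lie on no ellipsoid. Take $y$ from Proposition 2.

The numbers $\|w_i-u_i\|_2$ are at most $\delta$, and their squares sum to at most $k\delta^2$. So (1) gives
$$\|M_W(y)-M_U(y)\|_*\le5\delta K(y).$$
Write $M_U(y)=M_+-M_-$ for its positive and negative parts. Since $M_W(y)\succeq0$, we have $\operatorname{tr}M_-\le5\delta K(y)$.

The well-conditioned fit satisfies $\operatorname{tr}(YM_U(y))=\mathbf 1^Ty=0$, so $\operatorname{tr}M_+\le C\operatorname{tr}M_-$. Thus $\|M_U(y)\|_*\le C\delta K(y)$, and Proposition 5 forces $\delta\ge c$.

This is the lower bound on $\operatorname{rad}(V)$, and Proposition 3 is the upper bound. All singular values of $V$ are $(1+o(1))\sqrt n$ w.h.p., so Proposition 1 transfers both bounds to $\operatorname{mar}(\mathcal U)$. ∎

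## VI. Conclusion

When $n=o(k^2)$, the random guarantees for MTFA and ellipsoid fitting extend to a whole ball around the instance. For MTFA, its radius is asymptotically the largest that any subspace admits. When $n/k^2\to\alpha\in(0,1/4)$, the radius has the same order and a strictly smaller constant.

We have not determined that constant. Lemma 1(iii) is unavailable in this regime, because a certificate chosen after seeing the data can change the limiting spectrum. Finding the constant appears to require knowing how large that change can be.
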